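\documentclass[aps,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Transient waiting times and relaxation in the Barab\'asi model
with any number of tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Barab\'asi's list of $L$ tasks before it reaches its stationary state.
For independent initial priorities, every $L\ge2$ and every probability $p$ of
choosing the most urgent task, we express the waiting time distribution exactly
and bound its tail on both sides by elementary functions. The bounds coincide at
$p=1$. For waiting times exceeding both $L$ and the entry time, they are
asymptotically equal as $L\to\infty$, uniformly in $p$, up to times
$e^{o(L)}/(1-p)$. For $p<1$ we compute exactly the total variation distance from
stationarity for the worst initial list. For independent initial priorities, with
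$L\to\infty$ and $p<1$ bounded away from zero, we prove that the distance at time
$\alpha L\ln L/(1-p)$ tends to $1$ for $\alpha\le1/2$, to $3-4\alpha$ for
$1/2\le\alpha\le3/4$, and to $0$ for $\alpha\ge3/4$.
\end{abstract}
\maketitle

The times that people take to answer messages or to finish other tasks are much
more broadly distributed than Poisson models predict \cite{Bar,VOD}. Barab\'asi
\cite{Bar} attributed this to the competition between tasks of different priority
in a list of fixed length. Most of what is known about his model concerns its
stationary state. Gabrielli and Caldarelli \cite{GC} showed that this can be
misleading: a list of two tasks served strictly by priority remains forever in a
transient, which has its own waiting time exponent. In this paper we treat the
transient for arbitrary length and arbitrary randomness in the selection, and we
determine how long it lasts.

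The list has $L\ge2$ places, each holding a task. Priorities are independent with
a common continuous distribution. Only their order matters, so we take them
uniform on $[0,1]$. At each step $t=0,1,\dots$ one task is executed. With
probability $p$ the step is a \emph{priority step} and executes the task of
highest priority. Otherwise a place is \emph{drawn} uniformly and its task is
executed. A new task enters the empty place at the next step. We write
\[
q=1-p,\qquad n=L-1,\qquad a=q/L,\qquad b=1-a ,
\]
so that each place is drawn with probability $a$ per step and $b-an=p$. Let $X_t$
be the unordered collection of the $n$ priorities that are waiting when the new
task of step $t$ enters. In the \emph{standard run}, $X_0$ consists of $n$
independent uniform priorities. For this run and $\tau\ge1$, let $W(\tau;t_0)$ be
the probability that the task entering at step $t_0$ belongs to $X_{t_0+\tau}$,
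that is, waits at least $\tau$ steps. The waiting time distribution is
$P(\tau;t_0)=W(\tau;t_0)-W(\tau+1;t_0)$.

For $L=2$, V\'azquez \cite{Vaz} found the stationary distribution, a law
$\tau^{-1}$ with an exponential cut-off. The main result of \cite{GC} is
\begin{equation}
P(\tau;t_0)=\frac1{(t_0+\tau+1)(t_0+\tau+2)}\qquad(L=2,\ p=1),
\label{gc}
\end{equation}
accompanied by an approximate analysis of the relaxation for $L=2$, $p<1$. For
general $L$, Anteneodo \cite{Ant} observed that the number of tasks above a
threshold is a birth and death chain, found its stationary law, and obtained an
approximate stationary waiting time distribution. Komj\'athy, Simon and V\'ag\'o
\cite{KSV} proved ergodicity for $p<1$, computed the mean waiting time, and
related the case $p=1$ to records. Recently V\'azquez \cite{Vaz26} computed
stationary waiting times for general $L$, in a version with finitely many
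priority values, from a second birth and death chain attached to a given task.
These works give neither the non-stationary waiting times nor the sharp time to
stationarity for general $L$ and $p$.

Here we prove three results. The first concerns waiting times. Put
\begin{equation}
\Gamma_t=\sum_{j=1}^{t}b^j,\qquad
M_t=n+p\sum_{j=0}^{t-1}b^j=nb^t+\Gamma_t .
\label{M}
\end{equation}
The two forms of $M_t$ agree because both solve $M_{t+1}=bM_t+b$ with $M_0=n$.

(A) \emph{Let $L\ge2$, $0\le p\le1$, $t_0\ge0$, $\tau\ge1$ and $t=t_0+\tau$. Then
$W$ is given exactly by Eq.~(\ref{exact}) below, and}
\begin{equation}
W(\tau;t_0)=\frac{n\,b^\tau}{M_t}\,(1+\mathcal R),\qquad
-\eta\le\mathcal R\le\eta\Big(\frac{M_t}{\Gamma_\tau}-1\Big),
\label{A}
\end{equation}
\emph{where}
\begin{equation}
\eta=\min\Big\{q\Big(1+\frac t{2L}\Big),\ 3\sqrt{\frac{\ln(L+qt)}L}\Big\}.
\label{eta}
\end{equation}
\emph{In particular $|\mathcal R|\le2\eta$ whenever $\tau\ge\max(t_0,L)$.}

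At $p=1$ we have $\eta=0$ and $W=n/(n+t_0+\tau)$, which for $L=2$ is
Eq.~(\ref{gc}). The first entry of $\eta$ shows that, for $\tau\ge\max(t_0,L)$,
this critical tail persists as long as $q\ll1$ and $t\ll L/q$. The second entry
controls long lists at every $p$. For example, if $L\to\infty$ with $p<1$,
$a\tau>0$ and $at_0$ fixed, then
\begin{equation}
W(\tau;t_0)\longrightarrow\frac{q\,e^{-a\tau}}{1-p\,e^{-a(t_0+\tau)}} .
\label{aging}
\end{equation}

The other two results concern the whole list. For $p<1$ let $\pi$ be the
stationary law of $X_t$. Let $d(t)$ be the total variation distance between $\pi$
and the law of $X_t$ in the standard run, and let $\bar d(t)$ be the largest such
distance over all initial lists.

(B) \emph{For all $L\ge2$, $p<1$ and $t\ge0$,}
\begin{equation}
\bar d(t)=\sum_{k=1}^{n}(-1)^{k-1}\binom nk(1-ka)^t .
\label{B}
\end{equation}
\emph{For fixed $L$ and $0<p<1$ there is $c>0$ such that
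$c\,b^t/t\le d(t)\le nb^t$ for large $t$. The relaxation time is therefore
exactly $-1/\ln b$.}

(C) \emph{Fix $p_0>0$ and $\alpha>0$. Let $L\to\infty$, with $p\in[p_0,1)$
depending on $L$ in any way, and put $\Lambda=L\ln L/(1-p)$. Then}
\begin{equation}
d(\lfloor\alpha\Lambda\rfloor)\longrightarrow
\begin{cases}
1,&\alpha\le1/2,\\
3-4\alpha,&1/2\le\alpha\le3/4,\\
0,&\alpha\ge3/4.
\end{cases}
\label{C}
\end{equation}

Equation (\ref{B}) is a coupon collector probability, which for large $L$ drops
abruptly from $1$ to $0$ at time $\Lambda$. This is called a cutoff \cite{LP}. By
Eq.~(\ref{C}) the standard run relaxes earlier and has no cutoff, even when
$p\to1$ arbitrarily fast.

The mechanism behind (C) is the following. Priority steps begin to reach the
critical priority $q$ at time $\Lambda/2$. Each unusually low execution leaves a
jump in the density of waiting tasks. Jumps of this kind were described by
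Formentin and Swart \cite{FS} for a stationary queue of variable length. In the
present model a jump fades, and it remains visible above the sampling noise for a
time $\Lambda/4$. The standard run can pass for stationary only if the lowest
execution of that period is recent enough, and the time of this execution is
asymptotically uniform. The constant $3/4$ also occurs for the random-to-random
shuffle, where it marks a cutoff \cite{Sub}.

Our method has two ingredients. The first is a form of Run Time Statistics
\cite{Mar,GC} in which we record some priorities as well as the selection path.
Let $Z_t$ be the executed priority if step $t$ is a priority step, and let
$Z_t=1$ otherwise. For an interval $I$ of steps, call $\xi(I)=\min_{t\in I}Z_t$
its \emph{floor}, and let $\sigma(I)$ be the first step at which the floor is
attained. The \emph{history} $\mathcal H_t$ lists, for every step $s<t$, its
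type, the identity of the executed task, and $Z_s$. For a task $i$ in $X_t$, let
$m_i$ be the floor of the steps in which it has taken part. In the standard run,
\begin{equation}
\text{given $\mathcal H_t$, the priorities in $X_t$ are independent and uniform
on the intervals $[0,m_i]$.}
\label{rts}
\end{equation}
Indeed, the joint density of all priorities and of a selection path is constant
on the set where every task executed in a priority step exceeds its competitors,
and it vanishes elsewhere. Once the values $Z_s$ are fixed, this set is a product
of conditions $x_i<m_i$, one for each other task.

The second ingredient is the chain of \cite{Ant}. Let $N_t=N_t(x)$ be the number
of priorities in $X_t$ below a level $x$. Given the entire past and $N_t=k$, this
number attempts a move up or moves down with the respective probabilities
\begin{equation}
u_k=x(b-ak),\qquad v_k=(1-x)ak .
\label{rates}
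\end{equation}
For $k<n$, a move up requires a new task below $x$ and the execution of a task
above $x$. A move down requires a new task above $x$ and the drawing of one
below. At $k=n$ the attempt, of probability $u_n=px$, leaves $N$ unchanged. It is
the event $Z_t<x$, which we call a \emph{hit} of $x$.

We need a bound on hits. Write $(k)_r=k(k-1)\cdots(k-r+1)$. For $1\le r\le n$,
\[
\E[(N_{t+1})_r\mid N_t=k]\le(k)_r+ru_k(k)_{r-1}-rv_k(k-1)_{r-1}
\le(1-ar)(k)_r+rxb\,(k)_{r-1}.
\]
By convexity $(1-ar)M_t^r+rbM_t^{r-1}\le M_{t+1}^r$. Since $N_0$ is binomial in
the standard run, induction gives $\E(N_t)_r\le(xM_t)^r$. Hence
$\E(1+z)^{N_t}\le e^{zxM_t}$ for $z\ge0$. Taking $1+z=1/(1-\delta)$ with
$0\le\delta<1$, we obtain
\begin{equation}
\Pr(Z_t<x)=px\Pr(N_t=n)\le px\,e^{-n\delta^2/2}
\qquad\text{if }xM_t\le(1-\delta)n .
\label{hit}
\end{equation}

We now derive (A). Follow a task of priority $x$, and let $j\in\{0,\dots,n-1\}$
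count the other waiting tasks below it. For a function $f$ of $j$, set $f(n)=0$
and $\nabla f(j)=f(j+1)-f(j)$, and define
\begin{align*}
(\mathsf Bf)(k)&=(b-ak)f(k)+akf(k-1),&&0\le k\le n,\\
(\mathsf Qf)(j)&=bf(j)+u_{j+1}\nabla f(j)-v_j\nabla f(j-1),&&0\le j\le n-1 .
\end{align*}
Here and below, terms with a zero coefficient are omitted. The matrix $\mathsf B$
describes the entry step: a task that finds $k$ tasks below it stays with $j=k$
if a higher task is executed, and with $j=k-1$ if a lower one is. The matrix
$\mathsf Q$ describes each later step. The task is then drawn with probability
$a$, and for $j=n-1$ it is also executed by priority with probability $px$.
Therefore
\begin{equation}
W(\tau;t_0)=\int_0^1dx\sum_{k=0}^n\binom nkx^k(1-x)^{n-k}\,
(\mathsf A^{t_0}\mathsf B\mathsf Q^{\tau-1}\mathbf 1)(k),
\label{exact}
\end{equation}
where $\mathsf A$ is the tridiagonal transition matrix of $N$, and $\mathbf 1$
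equals $1$ on $\{0,\dots,n-1\}$.

For $L=2$ and $p>0$ the integral is elementary. In this case $\mathsf Q$ is the
number $\lambda=b-px$, $\mathsf B\mathbf 1(k)=b-pk$, and
$\E N_{t_0}=[bx-px(1-x)\lambda^{t_0}]/(1-\lambda)$. Thus
\begin{equation}
P(\tau;t_0)=\frac{ab}p\,\frac{b^\tau-a^\tau}\tau
+\frac1p\int_a^b(b-\lambda)(\lambda-a)\lambda^{t_0+\tau-1}\,d\lambda .
\label{two}
\end{equation}
The first term is the stationary law of \cite{Vaz}, where waiting times are
counted from $1$ instead of $0$. The second reduces to Eq.~(\ref{gc}) at $p=1$.

For general $L$ the key fact is the identity
\begin{equation}
(\mathsf{AB}f)(k)=(\mathsf{BQ}f)(k)+a(\mathsf Bf)(k)+pan\,f(n-1)\,\delta_{kn}.
\label{inter}
\end{equation}
To check it, note that
$\nabla(\mathsf Bf)(k)=(b-a-ak)\nabla f(k)+ak\nabla f(k-1)$. For $k<n$, both
$(\mathsf A-1)\mathsf Bf(k)$ and $\mathsf B(\mathsf Q-b)f(k)$ then equal
\[
x(b-ak)(b-a-ak)\nabla f(k)+(2x-1)ak(b-ak)\nabla f(k-1)
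-(1-x)a^2k(k-1)\nabla f(k-2).
\]
For $k=n$ they share the last term. Their remaining terms are
$-(1-x)pan\nabla f(n-1)$ and $xpan\nabla f(n-1)$ respectively, which differ by
$pan\,f(n-1)$.

Insert Eq.~(\ref{inter}) in Eq.~(\ref{exact}), drop the nonnegative last term,
and use $W(\tau+1;t_0)\le bW(\tau;t_0)$. This gives
\[
W(\tau;t_0+1)\ge W(\tau+1;t_0)+aW(\tau;t_0)\ge W(\tau+1;t_0)/b .
\]
At fixed $t$, the numbers $V_\tau=b^{-\tau}W(\tau;t-\tau)$ therefore satisfy
$V_1\ge\dots\ge V_t$. The $L$ tasks present at step $0$ are exchangeable, so each
task of $X_0$ belongs to $X_t$ with probability $b^tV_t$. Counting the tasks of
$X_t$ by their entry times yields
\begin{equation}
\sum_{\tau=1}^tb^\tau V_\tau+nb^tV_t=n ,
\label{sum}
\end{equation}
and the weights on the left add up to $M_t$. Suppose that
\begin{equation}
V_t\ge V_*:=(1-\eta)\,n/M_t .
\label{low}
\end{equation}
Then every $V_\tau$ is at least $V_*$. Monotonicity and Eq.~(\ref{sum}) give
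$\Gamma_\tau(V_\tau-V_*)\le n-M_tV_*=\eta n$. These are the two inequalities in
Eq.~(\ref{A}). If $\tau\ge\max(t_0,L)$, then $\Gamma_t\le2\Gamma_\tau$ and
$nb^t\le\tau b^\tau\le\Gamma_\tau$, so $M_t\le3\Gamma_\tau$ and
$|\mathcal R|\le2\eta$.

It remains to prove Eq.~(\ref{low}) for each entry of Eq.~(\ref{eta}). A task of
$X_0$ certainly belongs to $X_t$ if its place is never drawn and its priority is
among the $n$ lowest of the first $n+t$. These events are independent, so
$V_t\ge n/(n+t)$. Since $n+t-M_t\le qt+at^2/2$, this proves Eq.~(\ref{low}) with
$q+at/2$ in place of $\eta$, which is the first entry.

We may assume that the second entry is less than $1$, which forces $L\ge31$. The
matrix $\mathsf Q/b$ describes the chain (\ref{rates}) of the model with $L-1$
places and parameters $\hat p=p/b$, $\hat a=a/b$, killed at its first hit. Thus
$V_t$ is the integral over $x$ of the probability that the standard run of this
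smaller model has no hit of $x$ in $t$ steps. Its quantity (\ref{M}) is
nondecreasing in $t$ and obeys
\[
\frac{\hat p\,t}{1+\hat at}\le\hat M_t\le\frac{M_t}b\le\frac{LM_t}n .
\]
Take $\delta=2\sqrt{\ln(L+qt)/(L-2)}<1$ and $x_0=(1-\delta)(n-1)/\hat M_t$. By
Eq.~(\ref{hit}), a level $x\le x_0$ is hit in $t$ steps with probability at most
\[
\frac{t\hat px_0}{(L+qt)^2}\le\frac{(n-1)(1+\hat at)}{(L+qt)^2}\le\frac1L .
\]
Hence $V_t\ge(1-1/L)x_0\ge(1-\delta-3/L)\,n/M_t$. For $L\ge31$ we have
$\delta+3/L\le3\sqrt{\ln(L+qt)/L}$, and (A) is proved.

We turn to the approach to stationarity, beginning with (B). Run two lists with
the same new tasks and the same types of steps. Pair their tasks so that as many
pairs as possible have equal priorities, and let $D\le n$ be the number of
unequal pairs. A priority step does not increase $D$. If the two maxima are
equal, an equal pair disappears. If they differ, the larger is absent from the
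other list, so again at most one equal pair is lost. In a random step we execute
both members of a uniformly chosen pair. Thus $D$ decreases with probability at
least $aD$ per step, and it is stochastically bounded by the number of places,
among $n$ given ones, that have not yet been drawn.

By inclusion and exclusion, the probability that the lists differ at time $t$ is
at most the right side of Eq.~(\ref{B}), which is at most $nb^t$. This gives the
existence and uniqueness of $\pi$ and the upper bounds in (B). For equality,
start from $n$ priorities equal to zero. Each such task leaves exactly when its
place is drawn, whereas $\pi$, being the limit of the standard run, gives no
weight to lists containing a zero.

For the lower bound on $d(t)$ we couple two copies of the chain (\ref{rates}) in
states $k<k'$. Both attempt a move up with probability $u_{k'}$, and only the
lower one does with probability $u_k-u_{k'}$. Both move down with probability
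$v_k$, and only the upper one does with probability $v_{k'}-v_k$. With the
remaining probability, which is at least $(1-x)p$, both rest. After meeting they
move together. The order is preserved, and the mean gap is multiplied by at least
$b-px$ at each step.

The stationary law of $N$ has successive ratios
$u_k/v_{k+1}\ge x(n-k)/[(1-x)(k+1)]$. It therefore stochastically dominates the
binomial law of $N_0$, and its mean exceeds $nx$ by $px/a+O(x^2)$. Starting the
two copies in order, we find $n\,d(t)\ge(b-px)^t[px/a+O(x^2)]$. The choice
$x=1/t$ completes the proof of (B).

The rest of the paper proves (C). Since $d(t)$ is nonincreasing, it is enough to
treat $1/2<\alpha<3/4$. Put $T=\alpha\Lambda$ and $\beta=\alpha-1/2$, fix
$0<\epsilon<\min\{\beta,(1/4-\beta)/8\}$, and set
\[
w=\frac{\ln L}{\sqrt L},\qquad x_\pm=q(1\pm w),\qquad J=[x_-,x_+],\qquad
h=qL^{-1/2-\epsilon}.
\]
Times are rounded to integers, and $b^{\gamma\Lambda}\sim L^{-\gamma}$ for fixed
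$\gamma$. Positive constants $c,C$ may change from line to line and depend only
on $p_0$ and on fixed exponents. We write ``w.h.p.'' for ``with probability
tending to $1$''.

We compare the standard run with the \emph{stationary run}, which is indexed by
all integers. By (B), Eq.~(\ref{hit}) holds for the latter with $M_\infty=b/a$ in
place of $M_t$. Statement (\ref{rts}) also holds for it. To see this, condition
in addition on everything before a time $-s$. The proof of (\ref{rts}) then
applies to the tasks that entered later. The event that these are all the tasks
of $X_t$ is determined by $\mathcal H_t$, and its probability tends to $1$ as
$s\to\infty$. We now establish five estimates.

(i) We first locate the floor. We have $qM_t=L-q-pLb^t$. For large $L$, the
hypothesis of Eq.~(\ref{hit}) with $\delta=w/2$ thus holds for $x_-$ at all
times, and for $x_+$ in the standard run up to time $(1/2-\epsilon)\Lambda$.
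Since $q\Lambda=L\ln L$, a union bound gives two statements, each with
probability at least $1-e^{-c\ln^2L}$:
\begin{equation}
\begin{split}
&\text{neither run hits $x_-$ in a given interval of length $O(\Lambda)$;}\\
&\text{the standard run does not hit $x_+$ before time $(1/2-\epsilon)\Lambda$.}
\end{split}
\label{nohit}
\end{equation}
By Eq.~(\ref{rates}), $\E N_{t+1}=b\,\E N_t+bx-\Pr(Z_t<x)$. Without the last term
the solution would be $xM_t$. At $x=x_-$ the total effect of that term is at most
$Le^{-c\ln^2L}$. Therefore
\begin{equation}
\E[n-N_t(x_-)]\le2wL+Lb^t ,
\label{deficit}
\end{equation}
where the term $Lb^t$ is absent in the stationary run.

Next let a hit send $N$ to a fictitious state $n+1$. The variable
$Y=x_+M_\infty-N(x_+)$ is at least $wL/2$ in all states, including this one. Up
to the first hit, each step multiplies its conditional mean by $b$. The
probability of no hit of $x_+$ in $t$ steps is thus at most $2b^t\E Y_0/(wL)$.
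This is at most $8b^t$ in the stationary run, by Eq.~(\ref{deficit}), and at most
$4b^t/w$ in the standard run. Hence
\begin{equation}
\xi(I)\in J\quad\text{w.h.p.}
\label{inJ}
\end{equation}
for $I=[0,T)$ in the standard run, and for any interval of length $\gamma\Lambda$,
with $\gamma>0$ fixed, in the stationary run. Also, w.h.p.\ no task of $X_T$ is
older than $2\Lambda$, because $nb^{2\Lambda}\to0$. So by Eq.~(\ref{nohit}), in
both runs all tasks of $X_T$ have $m_i\ge x_-$ w.h.p.

(ii) We next count old tasks. For fixed $0<\gamma<\alpha$, let $K(\gamma)$ be the
number of tasks of $X_T$ that already belonged to $X_{T-\gamma\Lambda}$. In both
runs, w.h.p.,
\begin{equation}
L^{1-\gamma}/4\le K(\gamma)\le L^{1-\gamma+\epsilon/2}.
\label{ages}
\end{equation}
The upper bound follows from $\E K(\gamma)\le nb^{\gamma\Lambda}$. For the lower
bound, Eq.~(\ref{deficit}) shows that w.h.p.\ at least $2n/3$ tasks of
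$X_{T-\gamma\Lambda}$ lie below $x_-$. By Eq.~(\ref{nohit}), w.h.p.\ none of them
is executed in a priority step before $T$. Each of their places escapes drawing
with probability $b^{\gamma\Lambda}$, and these events are negatively correlated
because $1-2a\le b^2$. Chebyshev's inequality gives the bound.

(iii) The third estimate is a variant of a standard supermartingale bound
\cite{LP}. Let $G_t$ be a process on the nonnegative integers. Suppose that,
while it is positive, its increments lie in $\{-1,0,1\}$ and that, given the
past, they have mean at most $qw$ and equal $-1$ with probability at least $cq$.
Then
\begin{equation}
\Pr(G\text{ stays positive for }1/a\text{ steps})\le Cw\,\E G_0 .
\label{walk}
\end{equation}
To prove this, let $\theta$ be a large constant times $w$, and let
$\phi(g)=(1-e^{-\theta g})/\theta\le g$. Since $e^{-z}\ge1-z+z^2/3$ for
$|z|\le1$, the mean increment of $\phi(G)$ is at most
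$e^{-\theta G}(qw-cq\theta/3)$. For $0<G<1/\theta$ this is at most $-c'q\theta$
with a constant $c'>0$. By optional stopping, $G$ leaves $(0,1/\theta)$ upwards
with probability at most $2\theta G_0$, and the mean exit time is at most
$G_0/(c'q\theta)$. Markov's inequality and $w^2L\ge1$ give Eq.~(\ref{walk}).

We use this twice. Let $S_y(k)$ be the probability of no hit of $y$ in $k$ steps,
starting from $N(y)=n$. For $y\in J$, the process $G=n+1-N(y)$, set to zero at a
hit, meets the hypotheses, because $u_k\ge py\ge cq$ and
$v_k-u_k=ak-by\le qw$. Thus
\begin{equation}
S_y(k)\le Cw\qquad(y\in J,\ k\ge1/a).
\label{S}
\end{equation}

For the second use, modify the coupling of two chains at a level $y\in J$. Remove
probability $cq$ from each of the outcomes ``both attempt a move up'' and ``both
rest'', and add it to each of ``only the lower attempts a move up'' and ``only
the upper attempts a move up''. The marginals are unchanged. The gap $D$ changes
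by at most one, so the order is still preserved, and a hit of the lower chain is
also a hit of the upper one. While $D>0$, it decreases with probability at least
$cq$ and its mean increment is at most $-aD$. Running for $t-1/a$ steps and then
applying Eq.~(\ref{walk}), we get
\begin{equation}
\Pr(\text{the chains have not met by time }t)\le Cw\,b^t\,\E D_0\qquad(t\ge1/a).
\label{meet}
\end{equation}

(iv) We now find the joint law of the floor and its time. For $I=[t_1,T)$ and
$y<1$, let $g(y,s)\,dy=\Pr(\xi(I)\in dy,\ \sigma(I)=s)$. Let $F_y(s)$ be the
probability that the first hit of $y$ in $I$ occurs at step $s$. Then
\begin{equation}
g(y,s)\le\frac Ly\,F_y(s)\,S_y(T-s-1),
\label{dens}
\end{equation}
with equality for the standard run when $t_1=0$.

Indeed, (\ref{rts}) gives
$\Pr(Z_s<y\mid\mathcal H_s)=p\prod_{i=1}^L\min(1,y/m_i)$, with $m_i=1$ for the
new task. The derivative in $y$ is $\#\{i:m_i>y\}/y$ times this probability.
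Multiply by the indicator of $\xi([t_1,s))>y$ and average. The result is at most
$(L/y)F_y(s)$. In the standard run with $t_1=0$ the indicator forces every
$m_i>y$, so equality holds. If $Z_s=y$, all tasks of $X_{s+1}$ lie below $y$, and
the absence of later hits has probability $S_y(T-s-1)$. This proves
Eq.~(\ref{dens}).

The collection of priorities above $y$, together with the hits of $y$, evolves
autonomously, and it is empty just after a step with $Z_s=y$. So, given
$\xi(I)=y$ and $\sigma(I)=s$, the part of $X_T$ above $y$ has a law that depends
neither on the run nor on $t_1$. Let $\nu_{y,s}$ be the law of the list obtained
by completing this part with independent uniform priorities on $[0,y]$. In the
standard run with $t_1=0$, all tasks of $X_T$ have $m_i\ge y$. By (\ref{rts}),
the conditional law of $X_T$ is then exactly $\nu_{y,s}$.

(v) The last estimate concerns the stationary run, and intervals whose lengths
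and separations are fixed positive multiples of $\Lambda$. We claim that
\begin{equation}
\begin{split}
&\text{the relative position of $\sigma(I)$ in $I$ is asymptotically uniform;}\\
&\text{the floors of two separated intervals differ by more than $3h$ w.h.p.}
\end{split}
\label{unif}
\end{equation}
Let $I$ begin at time $s+\gamma\Lambda$, and condition on the past up to time
$s$. For $y\in J$, couple $N(y)$ with a stationary copy started independently at
time $s$. By Eqs.~(\ref{deficit}) and (\ref{meet}), the conditioning changes
$\Pr(\xi(I)>y)$ by at most $CwL^{-\gamma}[n-N_s(x_-)+wL]$. This bound does not
depend on $y$, and its mean is $O(L^{-\gamma}\ln^2L)$. Levels outside $J$ are
covered by monotonicity and Eq.~(\ref{inJ}). Hence
\begin{equation}
\E\sup_y\big|\Pr(\xi(I)>y\mid\text{past up to }s)-\Pr(\xi(I)>y)\big|\to0 .
\label{indep}
\end{equation}

By Eq.~(\ref{dens}), the law of a floor is continuous apart from a vanishing atom
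at $1$. Take finitely many separated intervals of equal length and apply the
common distribution function to their floors. By Eq.~(\ref{indep}) the results
converge jointly to independent uniform variables, so in the limit each floor is
equally likely to be the lowest. Now cut $I$ into $k\ge4$ equal blocks. Given one
of them, we can place $k-3$ further intervals of the same length in $I$ so that
all are separated by at least $|I|/k^2$. The probability that $\sigma(I)$ lies in
the given block is therefore at most $1/(k-2)+o(1)$. Covering a subinterval and
its complement by blocks and letting $k\to\infty$ proves the first claim.

In particular, w.h.p.\ $\sigma(I)$ is not among the last $1/a+1=o(\Lambda)$ steps
of $I$. By Eqs.~(\ref{inJ}), (\ref{S}) and (\ref{dens}), the probability that
$\xi(I)$ lies in a prescribed range of width $6h$ is then at most
$o(1)+ChLw/q=o(1)$, uniformly in the range. Together with Eq.~(\ref{indep}), this
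proves the second claim.

We can now bound $d(T)$ from above. Put $t_1=T-(1/4+\epsilon)\Lambda$ and
$t_2=(1/2+\epsilon)\Lambda$, so that
$0<t_1<(1/2-\epsilon)\Lambda<t_2<T$. Write $g^\pi,F^\pi$ for the quantities of
(iv) in the stationary run with $I=[t_1,T)$, and $g^0,F^0$ for those of the
standard run with the interval $[0,T)$. The standard law of $X_T$ is, up to a
vanishing mass, the mixture of the $\nu_{y,s}$ with weights $g^0$. We first show
that $\pi$ is within $o(1)$ of their mixture with weights $g^\pi$.

In the stationary run, condition on $\mathcal H_T$ and on the identities and
priorities of the tasks of $X_T$ above $y=\xi(I)$. By (\ref{rts}), the remaining
$N=N_T(y)$ priorities are independent. They are uniform on $[0,y]$, except for
$K=K(1/4+\epsilon)$ old ones, which are uniform on intervals $[0,m_i]$ with
$m_i\le y$. By (i) and (ii), w.h.p.
\[
N\ge n/2,\qquad K\le L^{3/4-\epsilon/2},\qquad y/m_i\le1+3w .
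\]
List the $N$ priorities in random order. Their density relative to $N$
independent uniform variables $z_1,\dots,z_N$ on $[0,y]$ is the average, over
injections $\iota:\{1,\dots,K\}\to\{1,\dots,N\}$, of
$\prod_{i\le K}(y/m_i)\mathbf 1\{z_{\iota(i)}<m_i\}$. Let $H$ be the size of the
intersection of the ranges of two independent uniform injections. In the second
moment of the density, a coordinate in both ranges contributes a factor of at
most $1+3w$, and every other coordinate contributes $1$. So the second moment is
at most
\[
\E(1+3w)^H\le\sum_{j=0}^K\binom Kj\Big(\frac{3wK}N\Big)^j
\le e^{3wK^2/N}\le e^{CL^{-\epsilon}\ln L}\to1 .
\]
By the Cauchy--Schwarz inequality, replacing these $N$ priorities by independent
uniform ones on $[0,y]$ changes the law by $o(1)$. This is the assertion about
$\pi$, and it implies
\begin{equation}
d(T)\le o(1)+\sum_s\int_0^1\big(g^\pi(y,s)-g^0(y,s)\big)_+\,dy .
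\label{up}
\end{equation}

By Eq.~(\ref{unif}), the steps $s<t_2$ contribute at most
$(t_2-t_1)/(T-t_1)+o(1)$. The last $1/a+1$ steps and the levels outside $J$
contribute $o(1)$. For the remainder, fix $y\in J$ and couple the two chains
$N(y)$ from time $0$ as in (iii), with the standard one below the stationary one.
This is possible by the domination shown in the proof of (B). By
Eqs.~(\ref{nohit}) and (\ref{meet}), outside an event of probability
$CL^{-\epsilon}\ln L$, the standard chain has no hit before $t_1$ and the chains
meet by $t_2$. Outside that event, a first stationary hit in $I$ at a step
$s\ge t_2$ is also the first hit of the standard chain. Therefore
\[
\sum_{s\ge t_2}\big(F^\pi_y(s)-F^0_y(s)\big)_+\le CL^{-\epsilon}\ln L .
\]
We have $\int_J(L/y)\,dy\le CLw$, and Eq.~(\ref{dens}) is an equality for $g^0$.
With Eq.~(\ref{S}), the remainder in Eq.~(\ref{up}) is thus at most
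$CLw^2L^{-\epsilon}\ln L=CL^{-\epsilon}\ln^3L$. We conclude that
\begin{equation}
\limsup d(T)\le\frac{3/4-\alpha+2\epsilon}{1/4+\epsilon}.
\label{sup}
\end{equation}

To bound $d(T)$ from below, we construct a test that looks for a faint jump in
the density of priorities. Divide $J$ into consecutive bins of width $h$,
discarding any shorter piece left over. For the bin $[x,x+h]$ define
\[
\Delta=2N_T(q/2)-\frac qh\,\big[N_T(x+h)-N_T(x)\big].
\]
Let $\mathcal T$ be the event that two adjacent bins both satisfy
\begin{equation}
L^{3/4+3\epsilon}\le\Delta\le L^{1-\beta-2\epsilon}.
\label{test}
\end{equation}
This event depends on $X_T$ alone.

Let $R(x)$ be the number of tasks of $X_T$ with $m_i\le x$. Suppose that all
$m_i\ge x_-$, which holds w.h.p. By (\ref{rts}), the mean of $\Delta$ given
$\mathcal H_T$ is the sum over $i$ of $q/m_i$ times the fraction of the bin lying
above $m_i$. It is thus between $R(x)/2$ and $2R(x+h)$. The conditional variance
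is at most $CLq/h=CL^{3/2+\epsilon}$, and there are at most $2L^\epsilon\ln L$
bins. By Chebyshev's inequality, in either run, w.h.p.\ all bins satisfy
\begin{equation}
\tfrac12R(x)-L^{3/4+2\epsilon}\le\Delta\le2R(x+h)+L^{3/4+2\epsilon}.
\label{bins}
\end{equation}

In the standard run, Eqs.~(\ref{nohit}) and (\ref{inJ}) show that w.h.p.\ the
floor $\xi$ of $[0,T)$ is attained no earlier than
$(1/2-\epsilon)\Lambda=T-(\beta+\epsilon)\Lambda$. Then $R(x)=0$ for $x<\xi$,
while $R(x)\ge K(\beta+\epsilon)\ge L^{1-\beta-\epsilon}/4$ for $x\ge\xi$. Of two
adjacent bins, either the left one ends below $\xi$ or the right one begins at or
above $\xi$. By Eq.~(\ref{bins}) that bin violates Eq.~(\ref{test}). Hence
$\Pr(\mathcal T)\to0$ in the standard run.

In the stationary run consider the separated intervals
\[
I_1=\big[T-(\tfrac14-4\epsilon)\Lambda,\ T-(\beta+4\epsilon)\Lambda\big),\qquad
I_2=\big[T-(\beta+3\epsilon)\Lambda,\ T\big).
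\]
By Eq.~(\ref{unif}), the floor of the last $(1/4-4\epsilon)\Lambda$ steps is
attained in $I_1$ with limiting probability
$1-(\beta+4\epsilon)/(1/4-4\epsilon)$. On this event, up to a vanishing
probability, both floors lie in $J$ and $\xi(I_1)+3h<\xi(I_2)$. Two adjacent bins
then lie strictly between the floors. For $x$ between the floors, every task of
$X_T$ that was present before $I_1$ is counted by $R(x)$, and no task that entered
during $I_2$ is. So Eq.~(\ref{ages}) gives
\[
\tfrac14L^{3/4+4\epsilon}\le K(\tfrac14-4\epsilon)\le R(x)
\le K(\beta+3\epsilon)\le L^{1-\beta-5\epsilon/2}.
\]
By Eq.~(\ref{bins}) both bins satisfy Eq.~(\ref{test}), so $\mathcal T$ occurs.
Comparing the two runs,
\begin{equation}
\liminf d(T)\ge1-\frac{\beta+4\epsilon}{1/4-4\epsilon}.
\label{inf}
\end{equation}
As $\epsilon\to0$, the right sides of Eqs.~(\ref{sup}) and (\ref{inf}) both tend
to $1-4\beta=3-4\alpha$. This proves (C).

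In summary, the critical transient of two tasks at $p=1$ is a special case of the
two-time law (\ref{A}), which holds with explicit error bounds for all $L$ and
$p$. These bounds concern the tail $W$ and are sharp near $p=1$ or for long
lists, in the ranges stated above. Elsewhere one has the exact expression
(\ref{exact}). For long lists with fixed $0<p<1$, three time scales emerge. By
Eq.~(\ref{aging}), waiting times of order $L/(1-p)$ lose their dependence on the
entry time on that same scale. A list of independent priorities relaxes linearly
between $\Lambda/2$ and $3\Lambda/4$. The worst initial list relaxes abruptly at
$\Lambda$.

\begin{thebibliography}{99}

\bibitem{Bar} A.-L. Barab\'asi, Nature {\bf 435}, 207 (2005).

\bibitem{VOD} A. V\'azquez, J. G. Oliveira, Z. Dezs\H{o}, K.-I. Goh, I. Kondor,
and A.-L. Barab\'asi, Phys. Rev. E {\bf 73}, 036127 (2006).

\bibitem{GC} A. Gabrielli and G. Caldarelli, Phys. Rev. Lett. {\bf 98}, 208701
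(2007); arXiv:physics/0702110.

\bibitem{Vaz} A. V\'azquez, Phys. Rev. Lett. {\bf 95}, 248701 (2005).

\bibitem{Ant} C. Anteneodo, Phys. Rev. E {\bf 80}, 041131 (2009).

\bibitem{KSV} J. Komj\'athy, K. Simon, and L. V\'ag\'o, {\em A generalization of
Barab\'asi priority model of human dynamics}, arXiv:1210.6557.

\bibitem{Vaz26} A. V\'azquez, {\em Priority queue of trapped atoms},
arXiv:2612.37166.

\bibitem{LP} D. A. Levin and Y. Peres, {\em Markov Chains and Mixing Times},
2nd ed. (American Mathematical Society, 2017).

\bibitem{FS} M. Formentin and J. M. Swart, {\em The limiting shape of a full
mailbox}, arXiv:1511.04261.

\bibitem{Sub} E. Subag, {\em A lower bound for the mixing time of the
random-to-random insertions shuffle}, arXiv:1112.5847; M. Bernstein and
E. Nestoridi, {\em Cutoff for random to random card shuffle}, arXiv:1703.06210.

\bibitem{Mar} M. Marsili, J. Stat. Phys. {\bf 77}, 733 (1994).

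\end{thebibliography}
\end{document}
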